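# Fast Rates for a kNN Classifier Robust to Unknown Multiclass Label Noise without Anchor Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification with $K$ classes when the training labels have passed through an unknown noise matrix. Fast non-parametric rates are known for two classes, where they require points that belong to each class almost with certainty. We obtain the same rate for every $K$ under measure-smoothness, a margin condition and a scatter condition which can hold even though no class probability exceeds $3/K$. The classifier is a kNN rule whose only tuning input is a confidence level. For $K\ge3$ we prove a matching lower bound. In large samples it determines the minimax risk, including its logarithmic factor, jointly in the sample size, the number of classes, the noise level, the smoothness constant and the amount of scatter. We also find a sample size threshold below which every classifier has constant worst-case excess risk.

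## 1. Introduction

Training labels are often wrong, and the chance of each kind of mistake is rarely known. Reeve & Kabán (2019a) showed that this costs little when there are two classes. Under measure-smoothness with exponent $\lambda$ and a margin condition with exponent $\alpha$, the Robust kNN classifier of Gao et al. (2016) has excess risk of order $(\log n/n)^{\lambda(1+\alpha)/(2\lambda+1)}$. Reeve & Kabán (2019b) gave an adaptive method for non-compact feature spaces. Both results assume that the probability of each class comes arbitrarily close to one. Points where this happens are called *anchor points*.

With many classes this is a demanding assumption. Much of the multiclass theory relies on it, or on the corresponding irreducibility condition (Patrini et al., 2017; Katz-Samuels et al., 2019). The recent finite sample bounds of de Juan et al. (2026) contain a bias which does not vanish when anchors are absent. Li et al. (2021) showed that the noise matrix remains identifiable, by volume minimisation, if the class probabilities are merely *sufficiently scattered*; see also Ibrahim et al. (2023) for crowdsourced labels. These works leave open whether the fast rate survives without anchors.

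We show that it does, and we determine the price. Let $\gamma$ measure the scatter, $\kappa$ the signal left by the noise, and $\omega$ the smoothness constant. Put

$$u=Kn\kappa^2\omega^2,\qquad r_n=\omega\left(\frac{\log(e+u)}{u}\right)^{\frac{\lambda}{2\lambda+1}}. \tag{1}$$

For $K\ge3$, in the parameter range of Section 5, the minimax excess risk is of order

$$\left(K^2r_n/\sqrt\gamma\right)^{1+\alpha}$$

once $r_n/\gamma$ is small enough. The implied constants do not depend on $n,K,\gamma,\kappa$ or $\omega$. When $r_n/\gamma$ is large, the minimax excess risk is bounded away from zero. Our upper bound also holds for $K=2$, where its assumptions become those of Reeve & Kabán (2019a) and it recovers their rate. The same classifier extends the rates of Reeve & Kabán (2019b) to many classes without anchors.

## 2. Problem Setup

Let $(\mathcal X,\rho)$ be a separable metric space and $(X,Y)$ a random pair in $\mathcal X\times[K]$, with $K\ge2$. Write $\mu$ for the law of $X$, $\mathcal X_\mu$ for its support, and $B_r(x)$ for an open ball. Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_1,\dots,e_K$. The regression function $\eta:\mathcal X\to\Delta$ has coordinates $\eta_j(x)=\mathbb P[Y=j\mid X=x]$. A classifier $\phi$ has excess risk

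$$\mathcal E(\phi)=\int\Big(\max_j\eta_j(x)-\eta_{\phi(x)}(x)\Big)\,d\mu(x).$$

We call the integrand the *regret* at $x$.

We observe $n$ independent copies $(X_i,\tilde Y_i)$ of $(X,\tilde Y)$, where $\mathbb P[\tilde Y=i\mid Y=j,X]=T_{ij}$ for an unknown column-stochastic matrix $T$. The corrupted regression function is therefore $T\eta$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $H=\{v:\mathbf 1^\top v=0\}$, and let $\|A\|_H$ be the norm of the restriction of $A$ to $H$. Inequalities between vectors are coordinatewise.

## 3. Approach – roadmap

The values of $T\eta$ lie in the simplex $T\Delta$. Without anchors its vertices are never observed, so we look for the smallest simplex compatible with the data. Equivalently, we seek a matrix $W$ of largest absolute determinant which maps the corrupted probabilities into $\Delta$, up to sampling error. For $\gamma\in(0,1]$ define

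$$\Delta_\gamma=\{q\in\Delta:(K-1-\gamma)\|q\|^2\le1\}.$$

We shall apply the following lemma to $A=WT$.

**Lemma 3.1.** *Let $A\in\mathbb R^{K\times K}$ and $\nu\in[0,\infty)^K$ satisfy $\mathbf 1^\top A=\mathbf 1^\top$ and $Aq+\nu\ge0$ for all $q\in\Delta_\gamma$. Put $|\nu|=\mathbf 1^\top\nu$. Then $\|A\|\le K+2K|\nu|$. If also $|\det A|\ge1$ and $K|\nu|\le\gamma/24$, then for some permutation matrix $\Pi$,*

$$\|A-\Pi\|_F\le16K|\nu|/\sqrt\gamma.$$

*Proof.* See Appendix B. ∎

The proof quantifies the classical identifiability argument for volume minimisation (Fu et al., 2015; Lin et al., 2015). Perturbation results of this kind appear in Chen et al. (2021) for topic models and in Barbarino et al. (2025) for matrix factorisation. Away from the anchor case, the latter bound is of square-root order in the perturbation, which would halve our exponent. We also need the lemma to depend only on the *total* tolerance $|\nu|$, since this lets us exploit the small average variance of the $K$ label indicators.

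> **Algorithm 1: Plug-in classification with an unknown noise matrix**
> 1. Estimate local averages of $T\eta$, with confidence sets.
> 2. Estimate $T^{-1}$ from the smallest simplex that meets all of these sets.
> 3. Correct the local averages and predict the largest coordinate.

### 3.1 Main Assumptions and Relation to Previous Work

The first two assumptions identify the noise. The last two are the usual conditions for fast rates.

**Assumption 1 (Informative labels).** We have $\kappa:=\min\{\|Tv\|:v\in H,\|v\|=1\}>0$. For some $\tau\in(0,1]$, every permutation matrix $\Pi\ne I$ satisfies $\operatorname{tr}T-\operatorname{tr}(T\Pi)\ge\tau\|T\|_H$.

Thus $T$ is invertible and $\|T^{-1}\|_H=1/\kappa$. Taking $v$ proportional to $e_1-e_2$ shows that $\kappa\le1$. The trace condition fixes the names of the classes. It holds for some $\tau$ if each diagonal entry is the strict maximum of its row, or if each is the strict maximum of its column. For two classes with flip probabilities $p_0+p_1<1$, we have $\kappa=1-p_0-p_1$ and may take $\tau=1$.

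**Assumption 2 (Scatter).** The closed convex hull of $\eta(\mathcal X_\mu)$ contains $\Delta_\gamma$, for some $\gamma\in(0,1]$.

This is the purity condition of Lin et al. (2015), also known as the expanded sufficiently scattered condition (Barbarino et al., 2025). The limiting set at $\gamma=0$ is the ball inscribed in $\Delta$. For $K=2$ we have $\Delta_\gamma=\Delta$, so Assumption 2 is the range assumption of Reeve & Kabán (2019a). For larger $K$ it is far weaker than the existence of anchors, since

$$q\le(3/K)\mathbf 1\qquad\text{for all }q\in\Delta_\gamma. \tag{2}$$

Indeed, (2) is trivial for $K\le3$, and otherwise $\|q-\mathbf 1/K\|^2\le\frac1{K-2}-\frac1K\le4/K^2$.

**Assumption 3 (Measure-smoothness).** There are $\lambda>0$ and $\omega\ge1$ such that $\|\eta(x)-\eta(x')\|\le\omega\,\mu(B_{\rho(x,x')}(x))^\lambda$ for all $x,x'\in\mathcal X_\mu$.

This is the condition of Chaudhuri & Dasgupta (2014), for vector values.

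For $q\in\Delta$, let $\operatorname{gap}(q)$ be the smallest positive number among the differences $\max_lq_l-q_j$, or $\infty$ if there is none.

**Assumption 4 (Margin).** There are $\alpha\ge0$ and $C_\alpha\ge1$ such that $\mu\{x:\operatorname{gap}(\eta(x))\le y\}\le C_\alpha y^\alpha$ for all $y>0$.

For $K=2$ this is the margin condition of Mammen & Tsybakov (1999). As in Reeve & Kabán (2019a), exact ties are not counted.

### 3.2 Notation and tools

Let $\hat f_k(x)$ be the average of $e_{\tilde Y_i}$ over the $k$ nearest neighbours of $x$, with ties broken by index. Let $\bar\eta_k(x)$ be the average of $\eta(X_i)$ over the same points. Given the features, $\hat f_k(x)$ has mean $T\bar\eta_k(x)$.

We use the Hellinger distance $h(f,g)=\|\sqrt f-\sqrt g\|$ on $\Delta$. Its square is jointly convex, and $\|f-g\|\le2h(f,g)$.

Fix $\delta\in(0,1)$, and let $\mathcal K$ be the set of powers of two in $[1,n]$. For $k\in\mathcal K$ set

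$$\ell_k=2K+\log\frac n{k\delta},\qquad\sigma_k=5\sqrt{\ell_k/k},\qquad n_k=\min\{n,\lceil n\ell_k/k\rceil\}.$$

Then $\sigma_k$ decreases in $k$, and

$$n_k\le e^{2\ell_k},\qquad\sum_{k\in\mathcal K}e^{-\ell_k}\le\delta/8. \tag{3}$$

Call $k\in\mathcal K$ *admissible* if $16\ell_k\le k<n/4$.

For $p\in(0,1)$, let $N_p(x)$ be the intersection of $\mathcal X_\mu$ with the closed ball about $x$ of least radius having measure at least $p$. The open ball of that radius has measure at most $p$. Hence Assumption 3 gives

$$\|\eta(x')-\eta(x)\|\le\omega p^\lambda\qquad(x\in\mathcal X_\mu,\ x'\in N_p(x)). \tag{4}$$

**Lemma 3.2.** *Let $x$ be a fixed point of $\mathcal X_\mu$, or $X_i$ for a fixed $i$, and let $k\in\mathcal K$. Each of the following fails with probability at most $e^{-4\ell_k}$.*

*(i) $h(\hat f_k(x),T\bar\eta_k(x))\le\sigma_k$.*

*(ii) If $k$ is admissible, the $k$ nearest neighbours of $x$ lie in $N_{4k/n}(x)$.*

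*Proof.* (i) Condition on the features. Let $S_y$ count the neighbours with label $y$, and let $m_y$ be its mean. The Chernoff bound for either tail at level $a$ has exponent $a\log(a/m_y)-a+m_y\ge(\sqrt a-\sqrt{m_y})^2$. So $Z_y^\pm=(\sqrt{S_y}-\sqrt{m_y})_\pm^2$ satisfies $\mathbb P[Z_y^\pm\ge t]\le e^{-t}$, and $\mathbb Ee^{Z_y^\pm/2}\le2$.

The bin counts of independent balls are negatively associated (Dubhashi & Ranjan, 1998). In particular, $\mathbb E\prod_yg_y(S_y)\le\prod_y\mathbb Eg_y(S_y)$ for non-negative functions that are all non-decreasing or all non-increasing. Apply this to each sign and use Cauchy–Schwarz:

$$\mathbb E\exp\Big(\tfrac k4h(\hat f_k(x),T\bar\eta_k(x))^2\Big)=\mathbb E\exp\Big(\tfrac14\sum_y(Z_y^++Z_y^-)\Big)\le2^K.$$

Markov's inequality bounds the failure probability by $2^Ke^{-25\ell_k/4}\le e^{-4\ell_k}$.

(ii) Given $x$, the number of other sample points in $N_{4k/n}(x)$ is binomial with mean at least $2k$. By the Chernoff bound, it is below $k$ with probability at most $e^{-k/4}\le e^{-4\ell_k}$. ∎

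## 4. Results

We first estimate $\eta$ given an approximate inverse of $T$. We then construct such an inverse and combine the two bounds. Assumption 1 is in force throughout.

### 4.1 Pointwise function estimation

We choose $k$ by the method of Lepski (1990), as do Reeve & Kabán (2019b). We apply it after correcting for the noise, because $T$ may contract different directions by different amounts.

For a matrix $W$, let $\hat k(x)$ be the largest $k\in\mathcal K$ such that

$$\|W\hat f_k(x)-W\hat f_l(x)\|\le12\|W\|_H\,\sigma_l\qquad\text{for all }l\in\mathcal K,\ l\le k. \tag{5}$$

Set $\hat\eta_W(x)=W\hat f_{\hat k(x)}(x)$.

**Theorem 4.1 (Pointwise estimation bound).** *Let $x\in\mathcal X_\mu$ and let $k$ be admissible. Suppose that $\|\eta(x')-\eta(x)\|\le\sigma_k/\kappa$ for all $x'\in N_{4k/n}(x)$. With probability at least $1-\delta^2/2$, simultaneously for all $W$ with $\|WT-I\|\le1/3$,*

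$$\|\hat\eta_W(x)-\eta(x)\|\le20\sigma_k/\kappa+\|WT-I\|.$$

*Proof.* By Lemma 3.2 and (3), with the stated probability every $l\le k$ in $\mathcal K$ satisfies

$$\|T^{-1}\hat f_l(x)-\eta(x)\|\le2\sigma_l/\kappa+\sigma_k/\kappa\le3\sigma_l/\kappa.$$

Put $A=WT$. Its singular values lie in $[2/3,4/3]$. Therefore $\kappa\|W\|_H\in[2/3,4/3]$ and $\|W\hat f_l(x)-A\eta(x)\|\le4\sigma_l/\kappa$.

It follows that $k$ satisfies (5), so $\hat k(x)\ge k$ and $\|\hat\eta_W(x)-W\hat f_k(x)\|\le16\sigma_k/\kappa$. The triangle inequality finishes the proof. ∎

### 4.2 Noise matrix estimation with kNN

For $k\in\mathcal K$ and $i\le n_k$, form the confidence ball

$$\mathcal C_{k,i}=\{g\in\Delta:h(g,\hat f_k(X_i))\le\sigma_k\}.$$

Call $W$ *feasible* if $\mathbf 1^\top W=\mathbf 1^\top$ and every $\mathcal C_{k,i}$ contains some $g$ with $Wg\ge0$. The feasible set is closed and contains $I$.

Choose a feasible maximiser of $|\det W|$, and permute its rows so as to maximise $\operatorname{tr}(W^{-1})$. Call the result $\hat W$. If there is no maximiser, set $\hat W=I$. The vectors $\hat f_k(X_i)$ take finitely many values, so any fixed rule for these choices is measurable.

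Averaging never leaves $T\Delta$, so the balls need no allowance for bias, and all scales can be used together. Reeve & Kabán (2019b) use the one-dimensional form of this observation to estimate a maximum.

**Definition 4.1.** A vector $q\in\mathbb R^K$ is *$(p,b)$-visible* if there is a witness set $V\subseteq\mathcal X_\mu$, with $\mu(V)\ge p$, such that $\|\eta(x')-q\|\le b$ whenever $x\in V$ and $x'\in N_p(x)$.

**Theorem 4.2 (Noise matrix estimation bound).** *Let $k$ be admissible. Suppose that $\Delta_\gamma$ lies in the closed convex hull of the $(4k/n,b)$-visible vectors, and that*

$$\epsilon:=\frac{17\sigma_k}{\kappa\sqrt K}+3b\le\frac{\tau\gamma}{100K^3}.$$

*Then, with probability at least $1-\delta/2$,*

$$\|\hat WT-I\|_F\le\zeta:=32K^2\epsilon/\sqrt\gamma\le\tau/(3K).$$

*Proof.* **The good event.** Put $p=4k/n$. Take a maximal set of visible vectors with pairwise distances greater than $2b$. Their witness sets are disjoint, so there are at most $1/p$ of them. The probability that one of these sets contains none of $X_1,\dots,X_{n_k}$ is at most $p^{-1}e^{-pn_k}\le e^{-3\ell_k}$.

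By Lemma 3.2 and (3), the following therefore hold together with probability at least $1-\delta/2$:

- Each of these witness sets contains some $X_i$ with $i\le n_k$.
- The $k$ neighbours of each $X_i$ with $i\le n_k$ lie in $N_p(X_i)$.
- $T\bar\eta_l(X_i)\in\mathcal C_{l,i}$ for all $l\in\mathcal K$ and $i\le n_l$.

The third property makes $T^{-1}$ feasible. By the first two, every visible vector is within $3b$ of some $\bar\eta_k(X_i)$ with $i\le n_k$. So every $q\in\Delta_\gamma$ is within $3b$ of a convex combination $\bar q$ of these vectors.

**Feasible matrices.** Let $W$ be feasible, and put

$$A=WT,\qquad\pi=T\mathbf 1/K,\qquad R=\sqrt2\|A\|/\kappa.$$

Let $\bar w_{jy}$ be the $j$-th coordinate of $W(e_y-\pi)$, and set $V_j=\sum_y\pi_y\bar w_{jy}^2$. Since $e_y-\pi\in H$, we have $\sum_j\bar w_{jy}^2\le R^2$ for every $y$. Thus $\sum_jV_j\le R^2$.

Fix $q\in\Delta_\gamma$ and put $f=T\bar q$. By (2) we have $\bar q\le(4/K)\mathbf 1$, so $f\le4\pi$. Feasibility and the convexity of $h^2$ give $g\in\Delta$ with $Wg\ge0$ and $h(f,g)\le2\sigma_k$. Now $g-f\in H$, and

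$$g_y-f_y=2\sqrt{f_y}(\sqrt{g_y}-\sqrt{f_y})+(\sqrt{g_y}-\sqrt{f_y})^2.$$

By Cauchy–Schwarz,

$$|(W(g-f))_j|=\Big|\sum_y\bar w_{jy}(g_y-f_y)\Big|\le8\sigma_k\sqrt{V_j}+4\sigma_k^2R.$$

Consequently $Aq+\nu\ge0$ on $\Delta_\gamma$, where $\nu_j=8\sigma_k\sqrt{V_j}+4\sigma_k^2R+3b\|A\|$. The hypothesis implies $\sigma_k\sqrt K\le1$, so

$$|\nu|\le12\sigma_k\sqrt K\,R+3Kb\|A\|\le K\epsilon\|A\|. \tag{6}$$

**The maximiser.** Lemma 3.1 and (6) give $\|A\|\le K+2K^2\epsilon\|A\|$, hence $\|A\|\le2K$. The feasible set is therefore compact, and a maximiser exists. It has $|\det A|\ge1$, because $T^{-1}$ is feasible.

Also $K|\nu|\le2K^3\epsilon\le\gamma/24$. So Lemma 3.1 gives $\|A-\Pi\|_F\le16K|\nu|/\sqrt\gamma\le1$, and hence $\|A\|\le2$. Using (6) again, we obtain $\|A-\Pi\|_F\le\zeta$.

**The permutation.** Some row permutation $W_0$ of the maximiser satisfies $\|W_0T-I\|_F\le\zeta$. Write $W_0^{-1}=T+TF$, where $F=(W_0T)^{-1}-I$. The columns of $F$ lie in $H$, and $\|F\|_F\le3\zeta/2$. For every permutation matrix $\Pi$,

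$$|\operatorname{tr}(TF\Pi)|\le\tfrac32\sqrt K\,\zeta\|T\|_H<\tfrac\tau2\|T\|_H.$$

By Assumption 1, $\Pi=I$ is the unique maximiser of $\operatorname{tr}(W_0^{-1}\Pi)$. Thus $\hat W=W_0$. ∎

### 4.3 Main result: Fast rates without anchor points

> **Algorithm 2: A kNN method for multiclass label noise**
> 1. Compute the balls $\mathcal C_{k,i}$ for $k\in\mathcal K$ and $i\le n_k$.
> 2. Compute $\hat W$ as in Section 4.2.
> 3. Let $\hat\phi(x)$ be the first index at which $\hat\eta_{\hat W}(x)$ is largest.

The algorithm uses none of $\kappa,\tau,\gamma,\lambda,\omega,\alpha$. With $u$ as in (1), define

$$\Lambda=K+\log\frac{e+u}\delta,\qquad\xi=\omega\,(\Lambda/u)^{\frac\lambda{2\lambda+1}}.$$

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumptions 1–4 hold and $\xi\le c\tau\gamma/K^3$. Then, with probability at least $1-\delta$,*

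$$\mathcal E(\hat\phi)\le C_\alpha\left(\frac{CK^2\xi}{\sqrt\gamma}\right)^{1+\alpha}+\delta.$$

For $K=2$ we may take $\tau=\gamma=1$. The condition on $\xi$ can then be dropped by enlarging $C$, since the bound becomes trivial when it fails.

The next lemma supplies the scale used in the proof.

**Lemma 4.1.** *If $\omega\ge1$ and $35\sqrt K\xi\le1$, there is an admissible $k$ with*

$$\sigma_k\le35\kappa\sqrt K\,\xi,\qquad\omega(4k/n)^\lambda\le\min\{\xi,\sigma_k/\kappa\}.$$

*Proof.* Put $t=(\Lambda/u)^{1/(2\lambda+1)}<1$. Then $\xi=\omega t^\lambda$ and $nt=\Lambda/(K\kappa^2\xi^2)\ge8$. Choose $k\in\mathcal K\cap(nt/16,nt/8]$, so that $\omega(4k/n)^\lambda\le2^{-\lambda}\xi$.

Since $u>\Lambda\ge3$, we have $\ell_k\le2K+\log(16u/\delta)\le3\Lambda$. This gives $\sigma_k^2\le1200K\kappa^2\xi^2\le1$, which proves the first bound and admissibility.

In the other direction,

$$(2\lambda+1)\ell_k\ge2K+\log\frac{8u}{\delta\Lambda}\ge\Lambda-\log\Lambda\ge\Lambda/2.$$

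Hence $\sigma_k^2/\kappa^2\ge100K\xi^2/(2\lambda+1)\ge4^{-\lambda}\xi^2$. ∎

*Proof of Theorem 4.3.* Take $c=10^{-5}$. Choose $k$ by Lemma 4.1 and put $p=4k/n$. By (4), for every $x\in\mathcal X_\mu$ the vector $\eta(x)$ is $(p,2\xi)$-visible, with witness $N_p(x)$. By Assumption 2, Theorem 4.2 applies with $\epsilon\le601\xi$. Its conclusion holds with probability at least $1-\delta/2$.

By (4) and Lemma 4.1, Theorem 4.1 applies at each $x\in\mathcal X_\mu$. We integrate over $x$ as in Reeve & Kabán (2019a). The set of points where its event fails has expected measure at most $\delta^2/2$. By Markov's inequality, this measure is at most $\delta$ with probability at least $1-\delta/2$.

Suppose that both conclusions hold. Outside the exceptional set, the regret is at most

$$\sqrt2\,\|\hat\eta_{\hat W}(x)-\eta(x)\|\le\sqrt2\,(700\sqrt K\xi+\zeta)\le y:=CK^2\xi/\sqrt\gamma.$$

A regret in $(0,y]$ implies $\operatorname{gap}(\eta(x))\le y$. By Assumption 4, such points contribute at most $C_\alpha y^{1+\alpha}$. The exceptional set contributes at most $\delta$. ∎

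#### 4.3.1 On non-compact feature spaces

Theorems 4.1 and 4.2 do not require uniform smoothness. They therefore also cover the setting of Reeve & Kabán (2019b).

**Corollary 4.1.** *Let Assumptions 1 and 4 hold. Take $\beta,\gamma\in(0,1]$, $d,t>0$, $L\ge1$, $a>s:=\beta/(2\beta+d)$ and a measurable $w:\mathcal X\to(0,1)$. Suppose that:*

- *For $x,x'\in\mathcal X_\mu$ and $r\in(0,1)$, we have $\|\eta(x)-\eta(x')\|\le L\rho(x,x')^\beta$ and $\mu(B_r(x))\ge w(x)r^d$.*
- *For all small $y>0$, we have $\mu\{w<y\}\le Ly^a$.*
- *For all small $y>0$, each point of $\Delta_\gamma$ is within $Ly^t$ of a point of $\operatorname{conv}\{\eta(x):x\in\mathcal X_\mu,\ w(x)>y\}$.*

*Then, for a constant $C$ independent of $n$ and $\delta$, with probability at least $1-\delta$,*

$$\mathcal E(\hat\phi)\le C\left(\frac{\log(en/\delta)}n\right)^{(1+\alpha)\min\left\{\frac{as}{a+\alpha s},\ \frac{ts}{t+s}\right\}}+\delta.$$

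This is the exponent which they found for two classes. The proof is in Appendix C.

## 5. Discussion: Optimality and a sample size threshold

The direct multiclass analogue of Robust kNN estimates column $j$ of $T$ by the value of $T\eta$ whose $j$-th coordinate is largest (Patrini et al., 2017). Under our assumptions this can fail even with infinite data.

**Example.** Let $K=3$ and $T=I$. Let $\mu$ be uniform on six points, at which $\eta$ takes the values

$$e_1,\quad e_2,\quad(\tfrac14,0,\tfrac34),\quad(0,\tfrac14,\tfrac34),\quad(0.1,0.1,0.8),\quad(0.48,0.08,0.44).$$

Their hull contains $\{q\in\Delta:q_3\le3/4\}\supseteq\Delta_{1/4}$, and all four assumptions hold with suitable constants. The estimated columns are $e_1$, $e_2$ and $(0.1,0.1,0.8)$. The last value is then corrected to $(0.425,0.025,0.55)$, so that point is misclassified.

We now ask whether any method can improve on Algorithm 2. Let $\mathcal M_n=\inf\sup\mathbb E\,\mathcal E(\phi_n)$. The infimum is over all classifiers $\phi_n$ trained on the corrupted sample. The supremum is over triples $(\mu,\eta,T)$ on $\mathcal X=\mathbb R$ which satisfy Assumptions 1–4 with given parameters. Here $\kappa$ is a lower bound on the minimum in Assumption 1.

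In this section and Appendix A, positive constants $c,C$ depend only on $\lambda$ and $\alpha$. Constants with a subscript $K$ may also depend on $K$. Their values may change between occurrences.

**Theorem 5.1.** *Let $K\ge3$, $\lambda>0$ and $0\le\alpha\le1/\lambda$. There is $\omega_K\ge1$ such that the following hold for all $\omega\ge\omega_K$, $C_\alpha\ge40^\alpha+2$, $\kappa\in(0,1/2]$, $\tau,\gamma\in(0,1]$ and $n\ge1$.*

*(a) $\mathcal M_n\ge c\min\{K^2r_n/\sqrt\gamma,\ c_K\sqrt\gamma\}^{1+\alpha}$.*

*(b) If $r_n\ge C_K\gamma$, then $\mathcal M_n\ge c_K$.*

The proof is in Appendix A. The restriction $\alpha\lambda\le1$ is the one familiar from Audibert & Tsybakov (2007).

**Corollary 5.1.** *In the setting of Theorem 5.1, if $r_n\le c_K\tau\gamma$, then*

$$c\left(\frac{K^2r_n}{\sqrt\gamma}\right)^{1+\alpha}\le\mathcal M_n\le CC_\alpha\left(\frac{K^2r_n}{\sqrt\gamma}\right)^{1+\alpha}.$$

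*Proof.* The lower bound is Theorem 5.1(a). For the upper bound, run Algorithm 2 with $\delta=1/(e+u)$. At fixed $\delta$, the quantity $\xi$ decreases in $\kappa$, so a lower bound on $\kappa$ suffices in Theorem 4.3.

We have $r_n\ge\delta^{\lambda/(2\lambda+1)}$. For small $c_K$ this forces $\log(e+u)\ge K$, so $\xi\le\sqrt3\,r_n$. Since $\alpha\lambda\le1$, it also gives $\delta\le r_n^{1+\alpha}$. Now take expectations in Theorem 4.3, noting that the failure event contributes at most $\delta$. ∎

For fixed $K$ and $\tau$ and small $\gamma$, learning thus begins abruptly at $r_n\asymp\gamma$. Multiplying the sample size by a constant takes the minimax risk from order one to order $\gamma^{(1+\alpha)/2}$. Below this threshold, the data cannot distinguish the true simplex from a copy rotated by a fixed angle.

## 6. Conclusions

The fast rate for binary classification with unknown label noise extends to any number of classes, and for three or more classes it needs no anchor points. One adaptive kNN method attains it. In large samples its dependence on $n,K,\gamma,\kappa$ and $\omega$ is optimal, including the logarithmic factor.

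We have located the threshold only up to factors depending on $K$ and $\tau$, and the sharp dependence on $K$ is established only once $u$ is at least exponential in $K$. Our results are also purely statistical: the determinant maximisation is non-convex, and we make no claim about its cost for large $K$.

## Appendix A. Proof of Theorem 5.1

Like Reeve & Kabán (2019b), we construct models with different Bayes classifiers and almost the same corrupted data. The values that reveal the true simplex are hidden at random locations. This device produces the logarithm, as it does in maximum estimation and signal detection (Lepski, 1993; Ingster & Suslina, 2003).

### A.1 Two nearby simplices

Define a stretching generator $E_1$ and a rotation generator $E_2$ by

$$(E_1q)_1=q_1,\qquad(E_1q)_j=\frac1{K-1}\Big(\frac1{K-2}\sum_{l\notin\{1,j\}}q_l-q_1-q_j\Big)\quad(j\ge2),$$

$$E_2q=(q_2-q_3,\ q_3-q_1,\ q_1-q_2,\ 0,\dots,0).$$

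Both satisfy $\mathbf 1^\top E=0$ and $\|E\|\le2$. Put $U=e^{\theta E}$, where $\theta>0$ is always sufficiently small in terms of $K$. Then $\mathbf 1^\top U=\mathbf 1^\top$, and

$$\|U^{\pm1}-I\|\le3\theta,\qquad\|U^{\pm1}-I\mp\theta E\|\le3\theta^2. \tag{7}$$

We treat two cases, with constants chosen so that $\varepsilon\le1$.

- **Case (a):** $E=E_1$, $\theta\le c_K\sqrt\gamma$ and $\varepsilon=74\theta\sqrt\gamma/K^2$.
- **Case (b):** $E=E_2$, $\theta=\theta_K$ is fixed, $\gamma\le\gamma_K$ and $\varepsilon=C_K\gamma$.

Write $U_0=I$, $U_1=U$ and $P=\{v\in\Delta:Uv\in\Delta\}$. By (7), $P$ contains every point of $\Delta$ whose coordinates are all at least $1/(2K)$. For $v\in P$, put $G(v)=\min\{\operatorname{gap}(v),\operatorname{gap}(Uv)\}$.

**Lemma A.1.** *In either case, for each $\iota\in\{0,1\}$ there is a list of at most $C_K$ pairs $(v,q)\in P\times\Delta$ such that the convex hull of the points $q$ contains $\Delta_\gamma$, and*

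$$\|q-U_\iota v\|\le\varepsilon,\qquad G(v)\ge c_K\sqrt\varepsilon,\qquad\operatorname{gap}(q)\ge c_K\varepsilon.$$

*Proof.* We treat $\iota=0$. For $\iota=1$, use the same argument with $-E$ and apply $U^{-1}$ to the resulting points $v$.

**Case (a).** Put $\varepsilon_0=\theta\sqrt\gamma/K^2\ge\theta^2$ and $o_j=(\mathbf 1-e_j)/(K-1)$. For $q\in\Delta_\gamma$,

$$\|q-o_j\|^2=\|q\|^2-\frac{1-2q_j}{K-1}\le\frac{9\gamma}{K^2}+q_j.$$

For $j\ge2$, row $j$ of $E_1$ is orthogonal to $o_j$ and has norm at most $3/K$. So (7) gives

$$(Uq)_j\ge q_j-\frac{3\theta}K\Big(\frac{3\sqrt\gamma}K+\sqrt{q_j}\Big)-3\theta^2\ge-13\varepsilon_0.$$

The final bound also holds for $j=1$, since $(1\pm\theta)q_1\ge0$.

At most two coordinates of $q$ are below $1/(6K)$. This is clear for $K=3$. For $K>3$, three such coordinates would force $\|q\|^2\ge(1-1/K)/(K-3)>1/(K-2)$.

Move mass $14\varepsilon_0$ from the largest coordinate to each of these small ones. By (7), the resulting point lies in $P$. Hence

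$$\Delta_\gamma\subseteq Q:=\Delta\cap\big(P+\{d:\|d\|_1\le56\varepsilon_0\}\big).$$

The polytope $P$ is defined by $2K$ inequalities, so the number of vertices of $Q$ is bounded in terms of $K$.

It remains to arrange the gaps. Put $t=\sqrt\gamma/K^3$. Let $q$ be a vertex of $Q$, with two largest coordinates $q_i\ge q_j$, and choose $v\in P$ within $56\varepsilon_0$ of it. If $q_i-q_j\ge t$, take $d=0$. Otherwise take both vectors $d=\pm2t(e_i-e_j)$. In each case $q'=q+d$ lies in $\Delta$, and its largest coordinate leads all others by at least $t$. The vertex $q$ is an average of its points $q'$.

When $d\ne0$, coordinates $i$ and $j$ of $v+d$ are at least $1/(2K)$. So in all cases $v+d\in\Delta$, and by (7) every coordinate of $U(v+d)$ is at least $-9t\theta=-9\varepsilon_0/K$. Since $U\mathbf 1/K\ge\mathbf 1/(2K)$,

$$v'=(1-18\varepsilon_0)(v+d)+18\varepsilon_0\mathbf 1/K\in P.$$

We have $\|q'-v'\|\le74\varepsilon_0=\varepsilon$. Both $v'$ and $Uv'$ are within $\varepsilon+3\theta\le t/4$ of $q'$, so $G(v')\ge t/2$. As $\varepsilon\le\gamma$, the pairs $(v',q')$ have the required properties.

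**Case (b).** Now $U$ is a fixed orthogonal matrix. If $q\in\Delta_\gamma$ and $(Uq)_j=-y<0$, then

$$\frac{(1+y)^2}{K-1}\le\|Uq\|^2\le\frac1{K-1-\gamma},$$

so $y\le\gamma$. Thus $\Delta_\gamma\subseteq Q_\gamma:=\{q\in\Delta:Uq\ge-\gamma\mathbf 1\}$.

Each vertex of $Q_\gamma$ is determined by $K-1$ of its $2K$ inequalities. It therefore has the form $q=v+\gamma d$, with $(v,d)$ in a finite list independent of $\gamma$. If $v\notin P$, then $v+\gamma d\notin Q_\gamma$ for small $\gamma$. So for $\gamma\le\gamma_K$, only points $v\in P$ occur.

By finiteness, $G(v)\ge c_K$ and $\|d\|\le C_K$. Each difference of two coordinates of $v+\gamma d$ is affine in $\gamma$. For small $\gamma$, it is either zero or at least $c_K\gamma$ in modulus. The pairs $(v,q)$ therefore have the required properties. ∎

### A.2 The testing problem

**Lemma A.2.** *In either case, if $\varepsilon\le cr_n$ for a sufficiently small $c$, then $\mathcal M_n\ge\theta^{1+\alpha}/160$.*

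*Proof.* **The marginal.** We build $\mu$ from finite sets called *arms*, and give each atom a *base value* in $P$.

An arm has a total mass $\varrho$, a scale $t\in(0,1]$ and a terminal value $v\in P$. Choose the integer $J$ with $t\le2^{-J}<2t$. The arm consists of:

- an atom at each $j\in\{0,\dots,J-1\}$, with mass $\varrho(2^{-j\alpha}-2^{-(j+1)\alpha})$ and a base value $v_j$ satisfying $\|v_j-v\|\le2^{1-j}$;
- a *block* of equally weighted atoms in $[J,J+\frac12]$, with total mass $\varrho2^{-J\alpha}$ and base value $v$.

If $\alpha=0$, only the block is present. We translate the arms so that their mutual distances exceed all their diameters.

Use one arm of scale $\sqrt\varepsilon$ for each pair $(v,q)$ in the two lists of Lemma A.1. There are $M\le C_K$ of these *pair arms*. Give each the same small mass $\varrho_K\le1/(2M)$.

Their values $v_j$ can be chosen with $G(v_j)\ge c_K2^{-j}$. Indeed, $(1-2^{-j})v+2^{-j}P\subseteq P$ contains a $(K-1)$-dimensional ball of radius $2^{-j}/(2K)$. The points at which two coordinates differ by less than $c_K2^{-j}$, before or after applying $U$, form $K(K-1)$ slabs of width at most $2c_K2^{-j}$. For small $c_K$, a volume comparison shows that they cannot cover the ball.

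Give the block of each pair arm $N=\lfloor\varrho_K2^{-J\alpha}(\omega/\varepsilon)^{1/\lambda}\rfloor$ atoms, and let $m$ be the mass of one atom. Since $2^{-J\alpha}\ge\varepsilon^{1/(2\lambda)}$, a large $\omega_K$ ensures that

$$N\ge10M(\omega/\varepsilon)^{1/(2\lambda)},\qquad(\varepsilon/\omega)^{1/\lambda}\le m\le2(\varepsilon/\omega)^{1/\lambda}. \tag{8}$$

The remaining mass, which is at least $1/2$, goes to a *test arm* of scale $\theta$. Its block is a single atom $x_*$. For $|s|\le1/8$, put

$$\psi(s)=\tfrac1{2K}\mathbf 1+(\tfrac14+s)e_1+(\tfrac14-s)e_2\in P.$$

Both generators satisfy $(E\psi(s))_1-(E\psi(s))_2\ge1/8$. So (7) gives

$$(U\psi(s))_1-(U\psi(s))_2\ge2s+\theta/10.$$

On the test arm take $v_j=\psi(2^{-j}/8)$, so that $G(v_j)\ge2^{-j}/8$, and take terminal value $v_*=\psi(-\theta/40)$. Class 2 leads in $v_*$ and class 1 leads in $Uv_*$, each by at least $\theta/20$.

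**The hypotheses.** Under hypothesis $\iota\in\{0,1\}$, let $\eta$ be $U_\iota$ times the base value, with the following exceptions. For each pair $(v,q)$ in list $\iota$, choose one atom of its block, uniformly and independently, and set $\eta=q$ there. Call these atoms *marked*. With $\kappa'=3\kappa/2$, take

$$T_\iota=\kappa'U_\iota^{-1}+(1-\kappa')\mathbf 1\mathbf 1^\top/K.$$

We check the assumptions for every choice of marks.

*Assumption 1.* By (7) and $\kappa'\le3/4$, the matrix $T_\iota$ is column-stochastic. Its singular values on $H$ lie between $\kappa'(1-3\theta)\ge\kappa$ and $\kappa'(1+3\theta)$. For $\Pi\ne I$, we have $\operatorname{tr}(T_\iota(I-\Pi))\ge\kappa'(2-6K\theta)\ge\|T_\iota\|_H$.

*Assumption 2.* The convex hull of the marked values contains $\Delta_\gamma$.

*Assumption 3.* Take distinct atoms $x,x'$ and let $B=B_{|x-x'|}(x)$.

- If they lie in different arms, then $B$ contains the arm of $x$, and a large $\omega_K$ suffices.
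- If they lie in the same block, their values differ by at most $\varepsilon\le\omega m^\lambda\le\omega\mu(B)^\lambda$.
- Otherwise the leftmost of the two is an atom $j<J$ of their common arm, and their values differ by at most $C2^{-j}$. The ball $B$ contains atom $j$, or atom $j+1$, or the whole block when $j=J-1$. Hence $\mu(B)^\lambda\ge c_K2^{-j\alpha\lambda}\ge c_K2^{-j}$, and a large $\omega_K$ again suffices.

*Assumption 4.* The mass of an arm from position $j$ onwards is $\varrho2^{-j\alpha}$. So the test arm contributes at most $(40y)^\alpha$ to $\mu\{\operatorname{gap}(\eta)\le y\}$. The unmarked atoms of the pair arms contribute at most $M\varrho_K(C_Ky)^\alpha$, which is at most $y^\alpha$ for small $\varrho_K$. The marked atoms have gap at least $c_K\varepsilon$. By (8) and $\alpha\lambda\le1$, their total mass is at most $(c_K\varepsilon)^\alpha$ for large $\omega_K$. They therefore contribute at most $y^\alpha$.

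**Indistinguishability.** Without marks, both hypotheses give the same corrupted regression function, whose coordinates are at least $1/(4K)$. Let $\mathbb Q$ be the corresponding law of the sample. Let $\mathbb P_\iota$ be the law of the sample under hypothesis $\iota$, averaged over the marks.

A mark changes the corrupted regression function by $\kappa'U_\iota^{-1}(q-U_\iota v)$, which has norm at most $2\kappa\varepsilon$. The $\chi^2$ divergence between the label laws at that atom is thus at most $D=16K\kappa^2\varepsilon^2$.

Let $S$ count the atoms shared by two independent choices of marks. Under $\mathbb Q$, the product of their likelihood ratios has mean at most $(1+SmD)^n$. Each block contributes to $S$ independently with probability $1/N$. Therefore

$$1+\chi^2(\mathbb P_\iota,\mathbb Q)\le\mathbb E(1+SmD)^n\le\big(1+e^{nmD}/N\big)^M. \tag{9}$$

Put $z=(\varepsilon/\omega)^{2+1/\lambda}$, which is at most $1/e$ for large $\omega_K$, and put $c'=c^{2+1/\lambda}$. The hypothesis says that $uz\le c'\log(e+u)$.

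For $c'\le1/2$ this implies $u\le z^{-2}$, because $\log(e+u)\le2\sqrt u$ when $u\ge1$. Hence $\log(e+u)\le3\log(1/z)$. For small $c$, (8) now gives

$$nmD\le32uz\le96c'\log(1/z)\le\frac1{2\lambda}\log(\omega/\varepsilon).$$

By (8) and (9), $\chi^2(\mathbb P_\iota,\mathbb Q)\le e^{1/10}-1<1/4$. Each $\mathbb P_\iota$ is thus within $1/4$ of $\mathbb Q$ in total variation, and so within $1/2$ of the other.

Under at least one hypothesis, any classifier therefore misses the Bayes label at $x_*$ with probability at least $1/4$. This atom has mass at least $\theta^\alpha/2$, and a mistake there has regret at least $\theta/20$. ∎

*Proof of Theorem 5.1.* For part (a), apply Lemma A.2 in Case (a) with

$$\theta=\min\{cK^2r_n/(74\sqrt\gamma),\ c_K\sqrt\gamma\}.$$

For part (b) with $\gamma\le\gamma_K$, apply it in Case (b). If $\gamma>\gamma_K$, part (b) follows from part (a). ∎

## Appendix B. Proof of Lemma 3.1

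**The dual cone.** The cone generated by $\Delta_\gamma$ is the intersection of the orthant with a circular cone about $\mathbf 1$. Both have $\mathbf 1$ in their interior, so the dual of the intersection is the sum of the duals:

$$[0,\infty)^K+\{z:\mathbf 1^\top z\ge\sqrt{1+\gamma}\,\|z\|\}.$$

This description also appears in Barbarino et al. (2025, Lemma 2). Every member $b$ of this cone satisfies $\|b\|\le\mathbf 1^\top b$.

Suppose that $b$ lies in this cone, with $\mathbf 1^\top b=1$ and $D:=1-\|b\|^2\le\gamma/4$. We claim that

$$\min_i\|b-e_i\|\le3D/\sqrt\gamma. \tag{10}$$

Write $b=(1-t)y+tz$, with $t\in[0,1]$, $y\in\Delta$, $\mathbf 1^\top z=1$ and $\|z\|^2\le1/(1+\gamma)\le1-\gamma/2$. Then

$$D=(1-t)(1-\|y\|^2)+t(1-\|z\|^2)+t(1-t)\|y-z\|^2.$$

The middle term forces $t\le1/2$. The last two terms therefore sum to at least

$$\tfrac t2(\gamma+\|y-z\|^2)\ge t\sqrt\gamma\,\|y-z\|=\sqrt\gamma\,\|b-y\|.$$

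If $y_i$ is the largest coordinate of $y$, the first term is at least $(1-y_i)/2\ge\|y-e_i\|/(2\sqrt2)$. This proves (10).

**The norm bound.** Put $B=(A+\nu\mathbf 1^\top)/(1+|\nu|)$. Its rows $b_j$ lie in the dual cone and sum to $\mathbf 1$. The numbers $s_j=\mathbf 1^\top b_j\ge\|b_j\|$ sum to $K$, so $\|B\|_F\le K$. Since $A-B=|\nu|B-\nu\mathbf 1^\top$,

$$\|A-B\|_F\le2K|\nu|. \tag{11}$$

This gives the first assertion.

**The determinant.** We have $A+\nu\mathbf 1^\top=(I+\nu\mathbf 1^\top)A$. Under the additional hypotheses,

$$|\det B|=(1+|\nu|)^{1-K}|\det A|\ge e^{-K|\nu|}.$$

In particular, every $s_j$ is positive. Let $\bar B$ have rows $\bar b_j=b_j/s_j$. The arithmetic–geometric mean inequality gives $\prod_js_j\le1$. By Hadamard's inequality,

$$\prod_j\|\bar b_j\|^2\ge|\det\bar B|^2\ge e^{-2K|\nu|}.$$

Hence $\sum_j(1-\|\bar b_j\|^2)\le2K|\nu|\le\gamma/4$. By (10), there are indices $i(j)$ with

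$$\sum_j\|\bar b_j-e_{i(j)}\|\le\beta:=6K|\nu|/\sqrt\gamma\le1/4.$$

These indices are distinct. Otherwise, subtracting one row from another and applying Hadamard's inequality would give $|\det\bar B|\le1/4<e^{-K|\nu|}$. Let $\Pi$ be the permutation matrix with rows $e_{i(j)}$.

Since $\sum_js_j\bar b_j=\mathbf 1$, we have

$$\sum_j(s_j-1)e_{i(j)}=-\sum_js_j(\bar b_j-e_{i(j)}).$$

Thus $\|s-\mathbf 1\|\le\beta(1+\|s-\mathbf 1\|)$, and $\|B-\bar B\|_F\le\|s-\mathbf 1\|\le4\beta/3$. Together with (11), this yields

$$\|A-\Pi\|_F\le2K|\nu|+7\beta/3\le16K|\nu|/\sqrt\gamma.\qquad∎$$

## Appendix C. Proof of Corollary 4.1

Here $\lesssim$ hides constants independent of $n$ and $\delta$. Put $z=\log(en/\delta)/n$, which we may assume is small. Let $\lambda=\beta/d$ and $\omega_y=3Ly^{-\lambda}$.

Suppose that $x\in\mathcal X_\mu$ and $w(x)\ge y$. For $p<y$, the radius of $N_p(x)$ is at most $r=(p/y)^{1/d}$. For each $x'\in N_p(x)$, the set $N_p(x')$ then lies within $3r$ of $x$. So $\eta(x)$ is $(p,\omega_yp^\lambda)$-visible with witness $N_p(x)$. This is also true for $p\ge y$, since then $\omega_yp^\lambda\ge3$. In particular, (4) holds at $x$ with $\omega=\omega_y$.

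For $y\ge z$, the value of $\xi$ corresponding to $\omega_y$ satisfies $\xi\lesssim(z/y)^s$. Take $y=z^{s/(t+s)}$ and choose $k$ by Lemma 4.1. Moving a visible vector by at most $Ly^t$ increases its parameter $b$ by at most $Ly^t$. Hence Theorem 4.2 applies with $b=\xi+Ly^t$. With probability at least $1-\delta/2$, it gives $\|\hat WT-I\|\lesssim z^{ts/(t+s)}$.

Next apply Lemma 4.1 and Theorem 4.1 at each $x$ with $\omega=\omega_{w(x)}$, and integrate as in the proof of Theorem 4.3. With probability at least $1-\delta$, outside a set of measure at most $\delta$, the regret is

$$\lesssim z^{ts/(t+s)}+Z(x),\qquad Z(x)=(z/w(x))^s.$$

This bound is trivial wherever $Z(x)$ is too large for Lemma 4.1 to apply.

Let $v=\max\{z^{as/(a+\alpha s)},z^{ts/(t+s)}\}$. By Assumption 4, the non-exceptional points with $Z\le v$ contribute $\lesssim v^{1+\alpha}$ to the excess risk. The tail condition gives $\mu\{Z>v'\}\lesssim z^a(v')^{-a/s}$ for all $v'>0$. Since $a>s$,

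$$\int_{\{Z>v\}}Z\,d\mu\lesssim z^av^{1-a/s}\le v^{1+\alpha}.$$

Adding $\delta$ for the exceptional set completes the proof. ∎
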